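\documentclass[10pt,a4paper,oneside]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\G}[1]{\mathcal{G}\langle #1\rangle}

\begin{document}

\title{From Strategies in Ulam's Game to Error-Resistant Protocols\\
and Back: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Peczarski showed that winning strategies in a generalized Ulam's game are
equivalent to deterministic protocols for $k\geq2$ processors which resist
adversarial bit inversions and whose order of speaking is determined by the
bits received.
We give a short self-contained proof.
His 16-letter tree code is obtained from Kraft's inequality, with no
enumeration and no tail estimate, and the protocol is verified by one
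induction.
The parameters improve too.
A strategy with $q$ questions against $l$ lies gives a protocol with
$9(k-1)q$ bits against $l$ errors, where the original has $k(4k-3)q$ bits
against $l/4$ errors.
As in the original, local computation is unrestricted.
\end{abstract}

\section{Introduction}

We work in a multi-party version of Yao's model \cite{Yao}.
There are $k\geq2$ processors $P_1,\ldots,P_k$, and $P_i$ holds an element
$x_i$ of a finite set $X_i$.
All of them want to learn $f(x)$, where $x=(x_1,\ldots,x_k)$ and
$f\colon X_1\times\dots\times X_k\to Y$ is known in advance.
In each step of a \emph{protocol} one processor sends one bit to another.
An adversary may invert the bit, which is called an \emph{error}, and the
sender is not told.
The sequence of all bits, as received, is the \emph{trace}.
As in \cite{Pec04}, the trace so far determines the next sender and receiver,
or that the protocol has ended.
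The bits sent by $P_i$, and its output, are functions of $x_i$ and of what
$P_i$ has received.
The protocol \emph{resists $l$ errors} if every processor outputs $f(x)$ in
every run with at most $l$ errors.

Schulman \cite{Sch} introduced tree codes to protect two-party protocols
against such errors.
Networks were treated by Rajagopalan and Schulman \cite{RS} for random noise,
and by Jain, Kalai and Lewko \cite{JKL} for adversarial noise.
The main theorem of Peczarski \cite[Theorem~2]{Pec04} says that finding an
error-resistant protocol is equivalent to winning a game of questions against
a liar.
It is stated informally, and its content lies in two conversions.
A protocol with $q$ bits which resists $l$ errors gives a strategy with $q$
questions against $l$ lies.
Such a strategy gives a protocol with $k(4k-3)q$ bits which resists $l/4$
errors.

The first conversion is a direct simulation, and we keep it.
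The work is in the second, which in \cite{Pec04} has three ingredients.
We replace each of them.

\begin{enumerate}
\item
A tree code of distance $1/2$ over 16 letters is obtained there by counting
lattice walks with the reflection principle and summing a generalized binomial
series (see also \cite{Pec06}).
Shorter existence proofs are given by Pudl\'ak \cite[Theorem~2.1]{Pud} and by
Dittmer and Ostrovsky \cite[Lemma~2]{DO}, but at this distance they use 64 and
128 letters, respectively.
We observe that the walks need not be counted.
They form a prefix-free set, and this alone gives 16 letters.

\item
The strategy is rebuilt there so that all questions at the same depth concern
the same processor.
We use the strategy as it is, and let everybody send a bit in every round.

\item
Correctness rests there on a bound, stated without proof, for the total number
of wrongly decoded rounds.
The usual proof of such a bound covers these rounds by intervals dense in
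errors \cite{Sch,JKL}; see \cite[Section~2.4]{LV}.
We do not count these rounds.
We show by induction that \emph{the lies never outnumber the errors}, and the
same inequality takes care of the outputs of all processors.
\end{enumerate}

Much of the framework is inherited.
The random convolution comes from \cite{Sch}, where it is credited to Rabani.
The form of it used below, the idea of looking at the first violation of the
distance condition, and the plan of letting one processor play the game and
announce its position by a tree code are Peczarski's.
Charging a wrong decoding to recent errors is Schulman's idea.
Polling of all processors by a coordinator appears in \cite{JKL}, and writing
the letters of a tree code in a binary block code is standard (see \cite{BR}).
What we add is the use of Kraft's inequality, the direct induction, and the
resulting parameters.
No result of the cited papers is assumed.

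\section{Tree Code}

We identify the nodes of a binary tree with binary words, the root being the
empty word.
The Hamming distance is denoted by $H$.

\begin{definition}
An \emph{$r$-bit labeling} assigns a letter $S(u)\in\F_2^r$ to every node $u$
other than the root.
The \emph{codeword} $W(u)$ is the sequence of letters on the path from the root
to $u$.
For nodes $u,v$ of equal depth, $m(u,v)$ is the number of steps from either of
them up to their least common ancestor.
\end{definition}

A labeling is a tree code of distance $1/2$ if always
$H(W(u),W(v))\geq m(u,v)/2$.
The following is Theorem~1 of \cite{Pec04}.

\begin{theorem}\label{code}
For all $n\geq1$ and $r\geq4$ the binary tree of depth $n$ has an $r$-bit
labeling such that any nodes $u,v$ of equal depth satisfy
\[
H(W(u),W(v))\geq\max\{\min(m,r),\,m/2\},\qquad\text{where } m=m(u,v).
\]
\end{theorem}

\begin{proof}
Let $t_0,\ldots,t_{r-1}$ be a basis of $\F_2^r$, choose
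$t_r,t_{r+1},\ldots\in\F_2^r$ uniformly and independently, and put
\[
S(a_1\ldots a_h)=a_1t_{h-1}+a_2t_{h-2}+\dots+a_ht_0 .
\]
If $u\neq v$, then $u+v=0\ldots0d$ for a word $d$ of length $m$ beginning
with~1, and $W(u)+W(v)=0\ldots0W(d)$.
So we have to count the nonzero letters of $W(d)$ for such words $d$.
The $i$th letter is $t_{i-1}$ plus a combination of $t_0,\ldots,t_{i-2}$.
For $i\leq r$ it is nonzero, which gives the bound $\min(m,r)$.
For $i>r$ it is uniform and independent of the earlier letters.
Hence any $s$ prescribed letters of $W(d)$ all vanish with probability at most
$2^{-rs}\leq16^{-s}$.

The \emph{pattern} of $W(d)$ is the binary word with 0 for each zero letter and
1 for each nonzero letter.
Call a binary word \emph{critical} if it has more zeros than ones but none of
its proper prefixes does.
An infinite sequence of fair coin tosses begins with at most one critical word,
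so
\[
\sum_{\pi\text{ critical}}2^{-|\pi|}\leq1 .
\]
(This is Kraft's inequality \cite{Kraft}.)
If the bound $m/2$ fails, then for a shortest offending $d$ the pattern of
$W(d)$ is critical.
For each critical $\pi$ there are $2^{|\pi|-1}$ candidates for $d$.
The probability of failure is therefore at most
\[
\sum_{\pi\text{ critical}}2^{|\pi|-1}\,16^{-|\pi|/2}
=\frac12\sum_{\pi\text{ critical}}2^{-|\pi|}\leq\frac12 .\qedhere
\]
\end{proof}

For the protocol we fix such a code with $r=4$ and write each letter $s$ as a
byte: $(s,s)$ if $s$ has even weight, and $(s,s+1111)$ otherwise.
This map, the extended Hamming code, is linear and takes nonzero letters to
bytes of weight 4 or 8.
Let $C(u)$ be $W(u)$ written in this way.
Then $C(u)$ and $C(v)$ differ in at least $2m(u,v)$ bits.

To \emph{decode} a string $y$ of $h$ bytes is to choose a node $v$ of depth $h$
for which $C(v)$ differs from $y$ in the fewest bits, with ties broken by a
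fixed rule.
We need only the following property.

\begin{quote}
(D)\quad If $C(u)$ is sent, the received string is decoded as $v$, and
$m=m(u,v)$, then the last $m$ bytes contain at least $m$ errors.
\end{quote}

\noindent
Indeed, let these bytes contain $e$ errors.
Since $C(u)$ and $C(v)$ agree on all earlier bytes, the choice of $v$ shows
that the last $m$ received bytes are within $e$ bits of those of $C(v)$ as
well.
The triangle inequality gives $2m\leq2e$.

\begin{remark}
The proof in \cite{Pec04} also bounds the probability of failure by
$\frac{r+1}{r}2^{-r^2+r+5}$.
We do not need this, but it follows by tossing a biased coin.
Put $\beta=2^{4-r}\leq1$.
A critical pattern which can occur has the form $1^r\sigma$, where $\sigma$ has
$j$ ones and $j+r+1$ zeros for some $j=j(\sigma)\geq0$.
It contributes at most $4^{r+j}2^{-r(j+r+1)}=2^{r-r^2}(\beta/4)^j$ to the union
bound.
Tosses of a coin which shows 1 with probability $\beta/(1+\beta)$ begin with
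$\sigma$ with probability
\[
\beta^j(1+\beta)^{-2j-r-1}\geq(\beta/4)^j(1+\beta)^{-r-1}.
\]
These events are disjoint, so
$\sum_\sigma(\beta/4)^{j(\sigma)}\leq(1+\beta)^{r+1}$.
The right side is 32 for $r=4$ and at most $\exp(3)<32$ for $r\geq5$.
Thus the construction fails with probability at most $2^{-r^2+r+5}$.
\end{remark}

\section{Generalized Ulam's Game}

The game $\G{f,q,l}$ of \cite{Pec04} is played by Paul, who asks, and Carole,
who answers.
Paul has at most $q$ questions.
Each has the form ``is $x_i\in F$?'', where he chooses $i$ and
$F\subseteq X_i$ after hearing the earlier answers.
A tuple $x$ remains \emph{possible} as long as at most $l$ answers are false
for it, and Carole must keep some tuple possible.
Paul wins if in the end $f$ is constant on the possible tuples.

\begin{definition}
A \emph{strategy tree} is a complete binary tree of depth $q$ with a question
``is $x_{i(v)}\in F(v)$?'' at each internal node $v$ and an element of $Y$ at
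each leaf.
The answer ``yes'' leads from $v$ to $v1$, and ``no'' leads to $v0$.
We write $L_x(v)$ for the number of answers on the path from the root to $v$
which are false for $x$.
\end{definition}

A play which ends early can be padded with questions whose answers are ignored.
So Paul has a winning strategy exactly when there is a strategy tree such that
\begin{equation}\label{win}
\text{for every $x$, every leaf $v$ with $L_x(v)\leq l$ carries the value
$f(x)$.}
\end{equation}

\begin{theorem}\label{main}
Let $k\geq2$ and $f\colon X_1\times\dots\times X_k\to Y$, and let protocols be
as in Section~1.
\begin{enumerate}
\item[(a)] If a protocol for $f$ exchanges at most $q$ bits and resists $l$
errors, then Paul has a winning strategy in $\G{f,q,l}$.
\item[(b)] If Paul has a winning strategy in $\G{f,q,l}$, then there is a
protocol for $f$, with a fixed order of speaking, which exchanges $9(k-1)q$
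bits and resists $l$ errors.
\end{enumerate}
\end{theorem}

Since $k(4k-3)-9(k-1)=(2k-3)^2>0$, part (b) improves both parameters of
\cite{Pec04} for every $k\geq2$.

\subsection{From a Protocol to a Winning Strategy}

Paul treats Carole's answers as the trace.
The trace so far names the next sender $P_i$, and Paul asks whether $x_i$ is
one of the inputs on which $P_i$ would now send~1.
For any $x$, the final list of answers is then the trace of a run on $x$ whose
errors are exactly the answers false for $x$.
Their number has the form $\lambda_1(x_1)+\dots+\lambda_k(x_k)$, where
$\lambda_i$ counts the false answers about the $i$th argument.

Choose $z_i\in X_i$ minimizing $\lambda_i$.
If $x$ is possible, then so are $(x_1,z_2,\ldots,z_k)$ and
$z=(z_1,\ldots,z_k)$, and all outputs are correct in the three corresponding
runs.
Processor $P_1$ cannot tell the first run from the second, and $P_2$ cannot
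tell the second from the third.
Hence $f(x)=f(z)$ for every possible $x$, which proves (a).\qed

\subsection{From a Winning Strategy to a Protocol}

Take a strategy tree satisfying (\ref{win}).
Processor $P_1$ plays Paul and walks down a path $u_0,u_1,\ldots,u_q$, where
$u_0$ is the root.
Each $P_j$ keeps a guess $v_j$ of the position of $P_1$, at first the root.
The guess $v_1$ is always the true position.
Round $t=1,\ldots,q+1$ has two parts.

\begin{enumerate}
\item
(Omitted if $t=1$.)
$P_1$ sends the last byte of $C(u_{t-1})$ to every other processor.
Each $P_j$ with $j\geq2$ decodes the $t-1$ bytes it has received so far, and
takes the result as $v_j$.
\item
(Omitted if $t=q+1$.)
Each $P_j$ with $j\geq2$ sends one bit to $P_1$: the true answer to the
question at $v_j$ if $i(v_j)=j$, and 0 otherwise.
Let $i=i(u_{t-1})$.
Then $P_1$ forms $u_t$ by appending to $u_{t-1}$ the bit received from $P_i$,
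or its own true answer if $i=1$.
\end{enumerate}

\noindent
Finally each $P_j$ outputs the value at the leaf $v_j$.
The order of speaking is fixed, and $(8+1)(k-1)q$ bits are sent.

Fix an input $x$ and a run with at most $l$ errors.
Write $L=L_x$, and let $e_t$ be the number of errors in the first $t$ rounds.
If a guess $v_j$ of round $t$ has $m(u_{t-1},v_j)=m$, then
\begin{equation}\label{pay}
e_{t-m}+m\leq e_t .
\end{equation}
This is trivial for $m=0$.
Otherwise it is (D), because the last $m$ bytes reached $P_j$ in rounds
$t-m+1,\ldots,t$.

We claim that $L(u_t)\leq e_t$ for $0\leq t\leq q$.
For $t=0$ both sides vanish.
For $t\geq1$ let $i=i(u_{t-1})$, and let $m=m(u_{t-1},v_i)$ for the guess $v_i$
of round $t$.
If $m=0$, then $P_i$ answered the right question.
The new answer can then be false only through an error in round $t$, so the
claim passes from $t-1$ to $t$.
If $m\geq1$, then by induction and (\ref{pay})
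\[
L(u_t)\leq L(u_{t-m})+m\leq e_{t-m}+m\leq e_t .
\]

Now let $v_j$ be a final guess and $m=m(u_q,v_j)$.
The leaf $v_j$ lies $m$ steps below $u_{q-m}$.
By the claim, and by (\ref{pay}) for $t=q+1$,
\[
L(v_j)\leq L(u_{q-m})+m\leq e_{q+1-m}+m\leq e_{q+1}\leq l .
\]
By (\ref{win}), $P_j$ outputs $f(x)$.
This proves (b).\qed

\begin{remark}
In \cite{Pec04} the letters are sent as plain 4-bit words, and success is
asserted whenever $r_1+4r_2\leq l$, where $r_1$ and $r_2$ count the corrupted
messages to and from $P_1$.
Our proof gives this form too, with $5(k-1)q$ bits.
Send $W$ in place of $C$, and decode by the distance in letters.
The argument for (D) then finds at least $m/4$ corrupted letters among the last
$m$.
Let each corrupted letter count 4 in $e_t$ and each inverted answer count 1.
Then (\ref{pay}) and everything after it hold unchanged.
\end{remark}

\section{Conclusions}

Theorem~\ref{main} trades one lie for one error in both directions.
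For protocols with a fixed order of speaking, the factor $9(k-1)$ in (b) cannot
in general be lowered below $k-1$.
To see this, let $f(x)=x_1\in\{0,1\}$, so that Paul wins with $q=2l+1$.
Suppose that some $P_j$ with $j\geq2$ receives at most $2l$ bits, and run the
protocol side by side on two inputs which differ only in $x_1$.
In both runs deliver to $P_j$ its first $l$ bits as sent in the first run, and
the others as sent in the second.
Each run has at most $l$ errors and $P_j$ gives the same output in both, a
contradiction.
So at least $(k-1)q$ bits are needed.

We have not considered how to find good strategies for Paul, which is the
subject of Conjecture~1 in \cite{Pec04}.
Nor do we claim computational efficiency: our code is chosen at random, once
and for all, and is decoded by exhaustive search.
Explicit tree codes of constant distance over a constant alphabet have recently
been given by Dittmer and Ostrovsky \cite{DO} and, with efficient decoding, by
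Wang \cite{Wang}.
Their alphabets are much larger and their proofs much longer than that of
Theorem~\ref{code}.

\end{document}
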